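# A Short Derivation of the Influence Function of the Minimum Covariance Determinant Scatter Matrix at Unimodal Elliptical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The influence function of the minimum covariance determinant (MCD) scatter functional at a unimodal elliptical distribution was obtained by Croux and Haesbroeck. This note gives a short, self-contained proof of their theorem, including the existence and differentiability of the functional under point contamination. The proof covers every dimension, every trimming proportion in (0, 1), and every continuous, strictly decreasing density generator. Its main step is to subtract from the density its value on the boundary of the optimal ellipsoid, after which the first-order equations decouple. The same equations give the influence function at points of that boundary.

*AMS subject classifications:* 62F35, 62G35.

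*Key words and phrases:* excess mass; influence function; minimum covariance determinant; scatter matrix.

## 1. INTRODUCTION

Many robust multivariate procedures replace the sample mean and covariance matrix by the minimum covariance determinant (MCD) estimator of Rousseeuw (1985). Their response to a small fraction of outliers is then governed by the influence function of the MCD. For unimodal elliptical densities, Butler, Davies, and Jhun (1993) showed that the population MCD is unique. Croux and Haesbroeck (1999; CH below) found the influence function of its scatter part when the density generator has a strictly negative derivative. Their computation presupposes that the functional exists at the contaminated distribution and is differentiable in the amount of contamination. Cator and Lopuhaä (2010, 2012) gave a complete proof within a general asymptotic theory, and showed that the generator need not be differentiable. We know of no earlier complete proof shorter than theirs.

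The purpose of this note is to prove the theorem of CH directly, for continuous and strictly decreasing generators, without using any earlier result on the MCD. The laborious part of the known derivations is the differentiation of integrals over a moving ellipsoid, followed by the solution of a coupled linear system. Both can be avoided by writing the density as a constant plus a function that vanishes on the boundary of the unperturbed ellipsoid. For the second part, moving the ellipsoid has no first-order effect. The constant part gives a uniform distribution, which has exactly the center and shape of the ellipsoid that carries it, and so it drops out of the equations for these two quantities.

Section 2 defines the functional and states the results. Section 3 compares the argument with earlier derivations and credits its ingredients, and Section 4 concludes. The proofs are in the Appendix.

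## 2. INFLUENCE FUNCTION

Fix $p\geqslant1$ and a trimming proportion $0<\alpha<1$, and put $\gamma=1-\alpha$. We use the definition of CH, written in terms of measures. Let $\Delta_y$ denote the unit mass at $y$, and $G|_A$ the restriction of a distribution $G$ on $\mathbb R^p$ to a set $A$. A *trimming* of $G$ is a measure
$$\nu=G|_A+\delta\Delta_y$$
of total mass $\gamma$, where $A$ is bounded and measurable, $y\notin A$, and $0\leqslant\delta\leqslant G(\{y\})$. In particular $\nu\leqslant G$. Let $T_\nu$ and $C_\nu$ be the mean and covariance matrix of $\nu/\gamma$. An *MCD solution* is a trimming that minimizes $\det C_\nu$, and it defines
$$T(G)=T_\nu,\qquad \Sigma(G)=c_\alpha C_\nu ,$$
where $c_\alpha$ is a consistency factor.

These functionals are affine equivariant, so an elliptical model may be taken to be spherical. Throughout, $F$ has density
$$f(z)=g(\|z\|^2),\qquad g\text{ continuous and strictly decreasing on }(0,\infty). \tag{2.1}$$
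Thus $g>0$. No moments of $F$ are required. Let $B=\{\|z\|^2\leqslant q\}$ be the ball with $F(B)=\gamma$, so that $q$ is the $q_\alpha$ of CH, and put
$$m=\int_B z_1^2\,dF(z),\qquad c_\alpha=\gamma/m .$$
For a fixed $x\in\mathbb R^p$ write $F_\varepsilon=(1-\varepsilon)F+\varepsilon\Delta_x$. The influence function is
$$IF(x,\Sigma,F)=\lim_{\varepsilon\downarrow0}\frac{\Sigma(F_\varepsilon)-\Sigma(F)}{\varepsilon},$$
and likewise for $T$. If $F_\varepsilon$ has several MCD solutions, any one of them may be chosen.

Let $\mathcal Q$ be the set of functions
$$Q(z)=(z-\mu)^tS^{-1}(z-\mu),\qquad \mu\in\mathbb R^p,\quad S\text{ positive definite},\quad\det S=1 .$$
We identify $Q$ with its *center* and *shape* $(\mu,S)$, and write $Q_0(z)=\|z\|^2$. The first result describes the solutions qualitatively.

**Proposition 1.** *Assume (2.1).*

(i) *For $0\leqslant\varepsilon<\gamma$ an MCD solution at $F_\varepsilon$ exists, and every solution has the form*
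$$\nu=(1-\varepsilon)F|_E+\varepsilon\theta\Delta_x,\qquad E=\{Q\leqslant r\}. \tag{2.2}$$
*Here $Q\in\mathcal Q$ has center $\mu=T_\nu$ and shape $S$ proportional to $C_\nu$, and $r>0$. The weight $\theta\in[0,1]$ equals $1$ if $Q(x)<r$ and $0$ if $Q(x)>r$.*

(ii) *The only solution at $F$ is $F|_B$, so that $T(F)=0$ and $\Sigma(F)=I$. For any choice of solutions, $(\mu,S,r)\to(0,I,q)$ as $\varepsilon\downarrow0$.*

Let $\lambda=g(q)$ be the value of the density on the boundary of $B$, and let $|\cdot|$ denote volume. The first-order behavior depends on three constants,
$$\kappa_0=\int_B(f-\lambda)\,dz,\qquad \kappa_2=\int_Bz_1^2\,(f-\lambda)\,dz,\qquad \rho=\frac{p\lambda|B|}{2q},$$
all of which are positive by (2.1). Put $w=1$ if $\|x\|^2<q$ and $w=0$ if $\|x\|^2>q$. In the remaining case $\|x\|^2=q$, put
$$w=\frac{\gamma}{\max(\beta,\gamma)},\qquad\text{where}\quad \beta=1-\rho\left(\frac{2q}{\kappa_0}+\frac{(p-1)q^2}{p\kappa_2}\right). \tag{2.3}$$

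**Theorem 1.** *Assume (2.1). For every $x\in\mathbb R^p$ and every choice of MCD solutions, the influence functions exist and are given by $IF(x,T,F)=wx/\kappa_0$ and*
$$IF(x,\Sigma,F)=\frac{w}{\kappa_2}\left(xx^t-\frac{\|x\|^2}{p}I\right)+\left(\frac{w(\|x\|^2-q)+\gamma q}{pm}-1\right)I. \tag{2.4}$$

An integration by parts turns (2.4) into the formulas of CH. We reproduce these with $1/m$ in place of $c_\alpha/(1-\alpha)$. The restriction $\|x\|^2\neq q$ is part of their result, as their Remark 5 specifies.

**Corollary 1** (CH, Theorem 1). *Suppose that $g$ has a strictly negative derivative and that $\|x\|^2\neq q$, so that $w$ is the indicator of $\|x\|^2\leqslant q$. Then*
$$IF(x,\Sigma_{ii},F)=\frac1{b_1}\left\{\frac{wx_i^2}{m}+\frac{b_2}{b_1-pb_2}\,\frac{w\|x\|^2}{m}+\frac{b_1}{b_1-pb_2}\left[\frac{q(\gamma-w)}{pm}-1\right]\right\}, \tag{2.5}$$
$$IF(x,\Sigma_{ij},F)=\frac{wx_ix_j}{-2c_3}\qquad(i\neq j). \tag{2.6}$$
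*Here, with $\omega=\pi^{p/2}/\Gamma(p/2+1)$,*
$$c_2=\omega\int_0^{\sqrt q}u^{p+1}g'(u^2)\,du,\qquad c_4=\frac{3\omega}{p+2}\int_0^{\sqrt q}u^{p+3}g'(u^2)\,du,$$
*$c_3=c_4/3$ if $p\geqslant2$, $c_3=0$ if $p=1$, and*
$$b_1=\frac{c_3-c_4}{m},\qquad b_2=\frac12+\frac1m\left[c_3-\frac qp\left(c_2+\frac\gamma2\right)\right].$$

*Remark 1.* The first term of (2.4) is the effect of $x$ on the shape. To first order it is the change in shape of an ordinary covariance matrix, that of the measure with density $(f-\lambda)_+$, when mass $\varepsilon w$ is added at $x$. The second term is the effect on the trace.

*Remark 2.* For $\|x\|^2=q$, Remark 5 of CH gives the value $c_\alpha xx^t-I$, while Cator and Lopuhaä (2010) leave the existence of the limit open. The value of CH is (2.4) with $c_\alpha$ in place of $w/\kappa_2$. Since $\beta<1$ and $\kappa_2<m$, we have $w/\kappa_2>\gamma/m=c_\alpha$ at such points. That value is therefore correct only for $p=1$, where the first term of (2.4) vanishes.

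## 3. RELATED DERIVATIONS

CH take uniqueness at $F$ from Butler, Davies, and Jhun (1993), and prove the ellipsoid property with the help of Grübel (1988). They then map the ellipsoid to a ball, differentiate the integrand, the Jacobian and the radius, and solve the resulting equations entry by entry.

Cator and Lopuhaä use the same uniqueness theorem. They establish existence, the ellipsoid property, continuity and an expansion (2012, Sections 3–5). They then express the derivative of the estimating equations through surface integrals, prove that it is nonsingular, and invert it (2010, Theorems 3.1, 3.2 and 4.1). Their theory also covers non-elliptical distributions and asymptotic normality, which are not treated here.

Proposition 1 is thus known. In the Appendix all its parts are obtained together from one minimization, using familiar ingredients. Inequality (5.1) is Grübel's characterization of the covariance matrix. Alternating between (5.1) and (5.2) is the C-step of Rousseeuw and Van Driessen (1999). The description of the MCD by trimmed squared distances under a determinant constraint appears in Agulló, Croux, and Van Aelst (2008). Comparing an ellipsoid with a ball of equal volume is the usual route to uniqueness at unimodal models, as in Davies (1987).

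The main simplification is in the proof of Theorem 1. We use the same equations for mass, mean and covariance as the earlier authors, but we do not differentiate them. Identity (5.4) reduces them to three separate relations, each with a positive scalar coefficient. These give differentiability and the value of the derivative at once, with no surface integral, fourth moment or linear system. We have not found this argument in the literature on the MCD. The quantity $\kappa_0$ itself is the excess mass familiar from contour estimation (Nolan, 1991), and the separation of shape from scale is standard; for the MCD see Paindaveine and Van Bever (2014).

The identity $b_1-pb_2=1$, which is proved below to match constants, was noted by Cator and Lopuhaä (2010). The constant $\beta$ in (2.3) occurs in Li and Jin (2026). For twice continuously differentiable $g$ with $g'<0$, they describe how the optimal weight of the atom passes from 0 to 1 as $\gamma$ varies. Our boundary case is close to their analysis, and we claim only its short derivation.

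## 4. CONCLUSION

At an elliptical model with a continuous, strictly decreasing generator, the MCD location and shape respond to point contamination, to first order, like the mean and shape of the part of the density lying above its boundary level. Together with a compactness argument and one identity for the trace, this proves the theorem of Croux and Haesbroeck. The derivative of the generator is needed only to write the constants in their original form.

## 5. APPENDIX

*Proof of Proposition 1.* Let $0\leqslant\varepsilon<\gamma$, let $\nu$ be a trimming of $F_\varepsilon$, and let $Q\in\mathcal Q$. We minimize $\int Q\,d\nu$ in each of its two arguments.

Every hyperplane has $\nu$-mass at most $\varepsilon<\gamma$, so $C_\nu$ is positive definite. The arithmetic-geometric mean inequality for the eigenvalues of $S^{-1/2}C_\nu S^{-1/2}$ gives
$$\int Q\,d\nu=\gamma\{\operatorname{tr}(S^{-1}C_\nu)+Q(T_\nu)\}\geqslant\gamma p\,(\det C_\nu)^{1/p}. \tag{5.1}$$
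Equality holds for exactly one $Q=Q_\nu$, the one with center $T_\nu$ and shape proportional to $C_\nu$.

On the other hand, $\nu\leqslant F_\varepsilon$ gives
$$\int Q\,d\nu=\int_0^\infty(\gamma-\nu\{Q\leqslant s\})\,ds\geqslant\int_0^\infty(\gamma-F_\varepsilon\{Q\leqslant s\})_+\,ds=:L_\varepsilon(Q). \tag{5.2}$$
Let $r>0$ be the smallest $s$ with $F_\varepsilon\{Q\leqslant s\}\geqslant\gamma$. Both integrands are right continuous, so equality holds if and only if $\nu$ agrees with $F_\varepsilon$ on $\{Q<r\}$ and vanishes on $\{Q>r\}$. Since $F\{Q=r\}=0$, exactly one trimming $\nu_Q$ does this. It consists of the restriction of $F_\varepsilon$ to $\{Q<r\}$ and, if $Q(x)=r$, of the missing mass placed at $x$. Hence $\nu_Q$ has the form (2.2), with $\theta$ as stated.

It follows that $\gamma p(\det C_\nu)^{1/p}$ and $L_\varepsilon(Q)$ have the same infimum, namely that of $\int Q\,d\nu$ over all pairs $(\nu,Q)$. If $Q$ minimizes $L_\varepsilon$, then $\nu_Q$ is an MCD solution. Conversely, if $\nu$ is an MCD solution, then $(\nu,Q_\nu)$ is a minimizing pair, so $Q=Q_\nu$ minimizes $L_\varepsilon$ and $\nu=\nu_Q$.

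It remains to study the minimizers of $L_\varepsilon$. We need three facts, in which $\varepsilon_n\to\varepsilon\in[0,\gamma)$.

(a) *If $Q_n\to Q$, then $\liminf L_{\varepsilon_n}(Q_n)\geqslant L_\varepsilon(Q)$.* A point with $Q(z)>s$ eventually has $Q_n(z)>s$. Hence $\limsup F_{\varepsilon_n}\{Q_n\leqslant s\}\leqslant F_\varepsilon\{Q\leqslant s\}$, and Fatou's lemma applies.

(b) *If $\|\mu_n\|+\|S_n\|\to\infty$, then $L_{\varepsilon_n}(Q_n)\to\infty$.* By passing to subsequences we may assume that $\|S_n\|$ is bounded or tends to infinity. In the first case the ellipsoid $\{Q_n\leqslant s\}$ moves off to infinity. In the second, the smallest eigenvalue of $S_n$ tends to zero, so the ellipsoid lies in a slab of vanishing width. In both cases its volume inside any fixed ball tends to zero, and therefore $F\{Q_n\leqslant s\}\to0$. By Fatou's lemma, $\liminf L_{\varepsilon_n}(Q_n)\geqslant\int_0^\infty(\gamma-\varepsilon)\,ds=\infty$.

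(c) *If $Q\neq Q_0$, then $L_0(Q)>L_0(Q_0)$.* For $s>0$, the sets $\{Q\leqslant s\}$ and $\{Q_0\leqslant s\}$ are distinct ellipsoids of equal volume. We have $f>g(s)$ in the interior of the second and $f<g(s)$ outside it, so $F\{Q\leqslant s\}<F\{Q_0\leqslant s\}$. Thus the integrand of $L_0(Q)$ is at least that of $L_0(Q_0)$, and strictly larger for $0<s<q$.

Bounded subsets of $\mathcal Q$ are relatively compact in $\mathcal Q$, because $\det S=1$. By (a) and (b), $L_\varepsilon$ therefore attains its minimum, which proves (i). By (c), the only solution at $F$ is $\nu_{Q_0}=F|_B$.

Finally, let $Q_\varepsilon$ minimize $L_\varepsilon$ and let $\varepsilon\downarrow0$. Then
$$L_\varepsilon(Q_\varepsilon)\leqslant L_\varepsilon(Q_0)\to L_0(Q_0)$$
by bounded convergence, since for $\varepsilon\leqslant\alpha/2$ the integrand of $L_\varepsilon(Q_0)$ vanishes outside a fixed bounded interval. By (b), $Q_\varepsilon$ remains bounded, and by (a) and (c) its only limit point is $Q_0$. Hence $(\mu,S)\to(0,I)$. Consequently $F_\varepsilon\{Q_\varepsilon\leqslant s\}\to F\{Q_0\leqslant s\}$. This limit is less than $\gamma$ for $s<q$ and greater than $\gamma$ for $s>q$, so $r\to q$. ∎

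*Proof of Theorem 1.* For each small $\varepsilon>0$ choose any solution (2.2), and put
$$\eta=\varepsilon+\|\mu\|+\|S-I\|+|r-q| .$$
By Proposition 1, $\eta\to0$. All order symbols refer to $\varepsilon\downarrow0$ with $x$ fixed.

*Step 1: subtracting the boundary level.* The sets $E$ and $B$ lie in a fixed ball, on which $Q(z)-r$ and $\|z\|^2-q$ differ uniformly by $O(\eta)$. On the symmetric difference $E\triangle B$ exactly one of these two numbers is positive, so $\|z\|^2-q=O(\eta)$ there. Hence $|E\triangle B|=O(\eta)$, and both $f-\lambda$ and $(\|z\|^2-q)f$ tend to zero uniformly on $E\triangle B$. Therefore
$$\int_Eu\,dz=\int_Bu\,dz+o(\eta)\qquad\text{for }u=h\,(f-\lambda)\text{ and for }u=(\|z\|^2-q)f, \tag{5.3}$$
where $h$ is any polynomial of degree at most two whose coefficients remain bounded. Writing $f=\lambda+(f-\lambda)$ in (2.2), we obtain
$$\frac1{1-\varepsilon}\int h\,d\nu=\lambda\int_Eh\,dz+\int_Bh\,(f-\lambda)\,dz+\varepsilon\theta h(x)+o(\eta). \tag{5.4}$$

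*Step 2: radius, center and shape.* We apply (5.4), entry by entry, to three choices of $h$.

For $h=1$ it reads $\gamma(1+\varepsilon)=\lambda|E|+(\gamma-\lambda|B|)+\varepsilon\theta+o(\eta)$. Since $|E|=|B|(r/q)^{p/2}$, this gives
$$\rho\,(r-q)=\varepsilon(\gamma-\theta)+o(\eta). \tag{5.5}$$

For $h=z-\mu$, the left side of (5.4) and the integral over $E$ both vanish, because $\mu$ is the mean of $\nu/\gamma$ and the center of $E$. By symmetry the integral over $B$ is $-\kappa_0\mu$. Thus
$$\kappa_0\,\mu=\varepsilon\theta x+o(\eta). \tag{5.6}$$

For $h=(z-\mu)(z-\mu)^t$, the left side is a multiple of $C_\nu$, hence of $S$. So is the integral over $E$, by the substitution $z=\mu+S^{1/2}y$. The integral over $B$ is $\kappa_2I+\kappa_0\mu\mu^t=\kappa_2I+O(\eta^2)$. Thus, for some scalar $\tau$,
$$\tau S=\kappa_2I+\varepsilon\theta xx^t+o(\eta).$$
In particular $\tau>0$ for small $\varepsilon$. Taking determinants and using $\det S=1$ gives $\tau=\kappa_2+\varepsilon\theta\|x\|^2/p+o(\eta)$, and so
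$$\kappa_2\,(S-I)=\varepsilon\theta\left(xx^t-\frac{\|x\|^2}{p}I\right)+o(\eta). \tag{5.7}$$

Since $\rho$, $\kappa_0$ and $\kappa_2$ are positive, (5.5)–(5.7) show that $\eta=O(\varepsilon)+o(\eta)$. Hence $\eta=O(\varepsilon)$, and every remainder above is $o(\varepsilon)$.

*Step 3: the trace.* Write $\Sigma_\varepsilon=\Sigma(F_\varepsilon)=\gamma C_\nu/m$. By (2.2) and the second case of (5.3),
$$\int(\|z\|^2-q)\,d\nu=(1-\varepsilon)(pm-\gamma q)+\varepsilon\theta(\|x\|^2-q)+o(\varepsilon).$$
The left side equals $m\operatorname{tr}\Sigma_\varepsilon+\gamma\|\mu\|^2-\gamma q$, and $\|\mu\|^2=O(\varepsilon^2)$. Therefore
$$\frac{\operatorname{tr}\Sigma_\varepsilon}{p}=1+\varepsilon\left(\frac{\theta(\|x\|^2-q)+\gamma q}{pm}-1\right)+o(\varepsilon). \tag{5.8}$$
Now $\Sigma_\varepsilon=(\operatorname{tr}\Sigma_\varepsilon/\operatorname{tr}S)\,S$, and $\operatorname{tr}S=p+o(\varepsilon)$ by (5.7). Combining (5.7) and (5.8), we see that $(\Sigma_\varepsilon-I)/\varepsilon$ equals the right side of (2.4) with $\theta$ in place of $w$, up to $o(1)$. Likewise $T(F_\varepsilon)/\varepsilon=\theta x/\kappa_0+o(1)$ by (5.6).

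If $\|x\|^2\neq q$, then $Q(x)-r\to\|x\|^2-q\neq0$, so $\theta=w$ for small $\varepsilon$. This proves the theorem for such $x$.

*Step 4: the boundary case* (not needed for Corollary 1). Let $\|x\|^2=q$. Then
$$Q(x)-r=-2x^t\mu-x^t(S-I)x-(r-q)+O(\varepsilon^2),$$
and (5.5)–(5.7) give
$$\rho\,(Q(x)-r)=\varepsilon(\beta\theta-\gamma)+o(\varepsilon).$$
Suppose that $\theta\to\theta^*\in[0,1]$ along a sequence $\varepsilon\downarrow0$. If $\beta\theta^*>\gamma$, then eventually $Q(x)>r$ and $\theta=0$, which contradicts $\beta\theta^*>\gamma$. If $\beta\theta^*<\gamma$, then eventually $Q(x)<r$, so $\theta^*=1$ and $\beta<\gamma$. If $\beta\theta^*=\gamma$, then $\beta\geqslant\gamma$ and $\theta^*=\gamma/\beta$. Every limit point of $\theta$ therefore equals $\gamma/\max(\beta,\gamma)$, so $\theta\to w$. ∎

*Proof of Corollary 1.* Only the constants have to be matched. A monotone, everywhere differentiable function is the integral of its derivative, so
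$$g(s^2)-\lambda=-2\int_s^{\sqrt q}u\,g'(u^2)\,du\qquad(0<s\leqslant\sqrt q).$$
The unit ball has volume $\omega$. Polar coordinates and Tonelli's theorem give
$$\kappa_0=p\omega\int_0^{\sqrt q}s^{p-1}(g(s^2)-\lambda)\,ds=-2c_2,\qquad \kappa_2=\omega\int_0^{\sqrt q}s^{p+1}(g(s^2)-\lambda)\,ds=-\tfrac23c_4 .$$
For $p\geqslant2$ it follows that $-2c_3=mb_1=\kappa_2$, which proves (2.6). For $p=1$ we have $mb_1=3\kappa_2/2>0$. In both cases
$$c_4+(p-1)c_3=-(p+2)\kappa_2/2 .$$

By their definitions, $\gamma-\kappa_0=\lambda|B|$ and $m-\kappa_2=\lambda|B|q/(p+2)$. Hence $q(c_2+\gamma/2)=(p+2)(m-\kappa_2)/2$, and
$$m(b_1-pb_2)=-\{c_4+(p-1)c_3\}-\frac{pm}2+q\left(c_2+\frac\gamma2\right)=m .$$
So $b_1-pb_2=1$ and $b_2=(b_1-1)/p$, and the right side of (2.5) becomes
$$\frac{w}{mb_1}\left(x_i^2-\frac{\|x\|^2}{p}\right)+\frac{w(\|x\|^2-q)+\gamma q}{pm}-1 .$$
This is the $i$th diagonal entry of (2.4), because $mb_1=\kappa_2$ when $p\geqslant2$ and the first term vanishes when $p=1$. ∎
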